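# Dimension and bandwidth limits of rank-based inference for monotone individualized treatment rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed maximum rank correlation gives outlier-resistant estimates of individualized treatment rules. Its normal and resampling approximations were derived for a fixed number $p$ of covariates. We ask how large $p$ and the bandwidth $\sigma$ can be. We assume sub-Gaussian covariates, a smooth and well-curved population criterion, and that $p$ is below the sample size $n$ by a power of $\log n$. Up to a logarithmic factor, the approximations then fail for at most $p^2/n+n\sigma^4$ orthogonal contrasts. In particular, they hold for every contrast if $p$ is below $n^{1/2}$ by a power of $\log n$ and $\sigma=o(n^{-1/4})$. This includes the unsmoothed estimator, for which earlier theory required $p=o(n^{1/5})$. We then construct a two-arm trial with a normal linear outcome which shows that these bounds are sharp up to logarithms. In this trial, once $p$ exceeds $n^{1/2}$ by a power of $\log n$, the Wald interval for a treatment contrast has coverage tending to zero for every vanishing bandwidth, even one chosen from the data.

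*Keywords:* Bahadur representation; Increasing dimension; Individualized treatment rule; Rank correlation; Resampling

## 1. Introduction

Patients differ in their response to treatment, and trials record many covariates that may explain the differences. Several methods turn such data into an individualized treatment rule. Qian and Murphy (2011) used regression, Zhao et al. (2012) used weighted classification, and Fan et al. (2017) maximized a concordance function. Zhang et al. (2020) obtained resistance to outlying responses by fitting the generalized regression model of Han (1987) with a smoothed rank correlation. For fixed $p$, they gave a normal limit and a resampling approximation to it. They introduced smoothing to cope with larger $p$, and left the choice of bandwidth open.

Less is known when $p$ grows with $n$. For likelihood methods, Portnoy (1988) showed that the condition $p^2/n\to0$ for asymptotic normality cannot in general be relaxed; see He and Shao (2000) for other M-estimators. The rank correlation is a discontinuous U-statistic and is not covered by that theory. For fixed $p$, Sherman (1993) proved that its maximizer is asymptotically normal, and Subbotin (2007) bounded the error of the approximation.

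The best result known to us for growing $p$ is that of Fan et al. (2020, Theorem 2.4), who treated a family of rank estimators under smoothness and exponential moment conditions. Their bound on the Bahadur remainder is no smaller than $(p/n)^{5/8}$, and their normal limit requires $p^5/n\to0$. From simulations, they judged that the bound would be hard to improve.

In this article, we find the limits of this inference up to logarithmic factors. First, under conditions of a similar kind, we bound the remainder by $\sigma^2+p/n+(p/n^2)^{1/3}$. This extends the normal and resampling approximations to $p$ near $n^{1/2}$, with or without smoothing. Second, we construct a trial in which a treatment contrast has a bias of exact order $p/n+\sigma^2$ beyond that range. The two parts of the bias have the same sign, so no vanishing bandwidth removes it. Third, we show that the worst-case number of orthogonal contrasts for which inference fails is about $p^2/n+n\sigma^4$.

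The rest of the article proceeds as follows. Sections 2 and 3 recall the model and the estimator. Section 4 gives the upper bounds, and Section 5 gives the example that attains them. Section 6 lists what remains open. All proofs are in the Appendix.

## 2. Monotone treatment rules with many covariates

Let $X\in\mathbb R^p$ be the covariates, $A\in\{-1,1\}$ the randomized treatment and $Y$ the response. Put
$$W=(X^\top,A,AX^\top)^\top,\qquad \theta=(\gamma_1,\dots,\gamma_p,\beta_0,\beta_1,\dots,\beta_p)^\top .$$
The model is
$$Y=g\{h(\theta_0^\top W,\epsilon)\},\tag{2.1}$$
where $g$ is nondecreasing, $h$ is strictly increasing in each argument, and $\epsilon$ is independent of $W$. An optimal rule assigns the sign of $\beta_0+\sum_j\beta_jx_j$ at the true coefficients. We observe $n$ independent copies of $(W,Y)$. Both $p$ and the distribution may depend on $n$.

The parameter space $\Theta$ must fix the scale of $\theta$. Sherman (1993) sets one coefficient equal to one, Han (1987) takes $\|\theta\|=1$, and Zhang et al. (2020) take $\|\gamma\|=\|\beta\|=1$. Section 4 allows all three. It does not use the special form of $W$, so it also applies to Han's model with a general regressor of dimension at most $2p+1$.

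## 3. Estimation procedure

Let $s_\sigma(x)=1/(1+e^{-x/\sigma})$ for $\sigma>0$, and let $s_0(x)=I(x>0)$. Thus $s_\sigma(x)=P(x+\sigma\zeta>0)$, where $\zeta$ is standard logistic. Define
$$S_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\xi_i\xi_j\,I(Y_i>Y_j)\,s_\sigma\{\theta^\top(W_i-W_j)\}.\tag{3.1}$$
The estimator $\hat\theta$ is any measurable maximizer over $\Theta$ when all $\xi_i=1$. The resampled estimator $\tilde\theta$ is any measurable maximizer when the $\xi_i$ are independent standard exponential variables, independent of the data (Jin et al., 2001; Zhang et al., 2020).

Throughout, the bandwidth $\sigma$ may be any function of the data with values in $[0,\sigma_n]$, where $\sigma_n\to0$ is nonrandom. The choice $\sigma=0$ gives Han's estimator. Zhang et al. (2020) recommend a multiple of $n^{-1/2}$.

## 4. Asymptotic properties

Let $\Gamma_\sigma(\theta)$ be the mean of (3.1) at fixed $(\sigma,\theta)$. Derivatives are measured in operator norm. We impose the following conditions, with a constant $L\ge1$ that does not depend on $n$.

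**(C.1)** $\Theta$ is compact and lies in the ball $\|\theta\|\le L$. There is a map $u\mapsto\theta(u)$ from $\{u\in\mathbb R^d:\|u\|\le1/L\}$ into $\Theta$ whose image contains all points of $\Theta$ within $1/L$ of $\theta_0$. It satisfies $\theta(0)=\theta_0$ and $\|\theta(u)-\theta_0\|\ge\|u\|$. Its first three derivatives are continuous and bounded by $L$, and $J=\nabla\theta(0)$ has orthonormal columns.

**(C.2)** $E\exp\{(v^\top W)^2/L^2\}\le2$ for every unit vector $v$. For every $\theta\in\Theta$, the index $\theta^\top W$ has a density bounded by $L$.

**(C.3)** For every $y$, the first three derivatives in $(x,u)$ of
$$F(y;x,u)=E\big[\operatorname{sgn}(y-Y)\,I\{\theta(u)^\top W\le x\}\big]$$
are continuous and bounded by $L$. Here $\operatorname{sgn}(0)=0$.

**(C.4)** $\Gamma_0(\theta_0)-\Gamma_0(\theta)\ge\|\theta-\theta_0\|^2/L$ for all $\theta\in\Theta$.

These are dimension-free conditions of the type used by Sherman (1993). For each normalization in Section 2, the map in (C.1) is the graph over the tangent space. Suppose, for a general sub-Gaussian regressor, that the first coefficient is fixed at one. Then (C.3) holds if the conditional density of the first coordinate, given $Y$ and the others, is bounded and has two bounded continuous derivatives. Theorem 3 verifies all four conditions in a two-arm trial.

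Write $\Gamma_\sigma(u)$ for $\Gamma_\sigma\{\theta(u)\}$, and let $\nabla$ denote differentiation in $u$. For $z=(w,y)$, define
$$\tau_\sigma(z,u)=EF\{y;\theta(u)^\top w+\sigma\zeta,u\},\qquad \psi(z)=\nabla\tau_0(z,0),$$
$$V=-\nabla^2\Gamma_0(0),\qquad H=E\psi\psi^\top,\qquad \Sigma=JV^{-1}HV^{-1}J^\top .$$
With $Z_i=(W_i,Y_i)$, the Bahadur remainders are
$$\hat R=\hat\theta-\theta_0-\frac1n\sum_iJV^{-1}\psi(Z_i),\qquad \tilde R=\tilde\theta-\theta_0-\frac1n\sum_i\xi_iJV^{-1}\psi(Z_i).$$
In each theorem, $\ell_n=(\log n)^K$ for a sufficiently large absolute constant $K$, which may differ between theorems.

**Theorem 1.** *Under (C.1)–(C.4), if $p\le n/\ell_n$, then*
$$\|\hat R\|+\|\tilde R\|=O_P\left(\sigma^2+\ell_n\frac pn+\ell_n\min\left\{\Big(\frac p{n^2}\Big)^{1/3},\Big(\frac p{n^2\sigma}\Big)^{1/2}\right\}\right).\tag{4.1}$$

The last term is a cube-root effect in the sense of Kim and Pollard (1990), and smoothing reduces it. Apart from logarithms, the order of the bound is minimized by $\sigma\asymp(p/n^2)^{1/5}$.

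We now turn to inference. For a unit vector $c$, consider two bounded Lipschitz distances to $N(0,c^\top\Sigma c)$: that of the law of $n^{1/2}c^\top(\hat\theta-\theta_0)$, and that of the conditional law of $n^{1/2}c^\top(\tilde\theta-\hat\theta)$ given the data. Let $\Delta_n(c)$ be the first distance plus the expectation of the second. Let $N_n(\varepsilon)$ be the largest number of mutually orthogonal unit vectors with $\Delta_n(c)>\varepsilon$.

**Theorem 2.** *Under (C.1)–(C.4), if $p\le n/\ell_n$, then for every $\varepsilon>0$,*
$$N_n(\varepsilon)=O\big(\ell_n\,p^2/n+n\sigma_n^4\big).\tag{4.2}$$
*In particular, $\sup_{\|c\|=1}\Delta_n(c)\to0$ if $\ell_np^2/n\to0$ and $n\sigma_n^4\to0$.*

Within the latter range, all data-driven bandwidths in $[0,\sigma_n]$ are equivalent to first order. For fixed $p$ and a nonrandom bandwidth, $n\sigma_n^4\to0$ is the usual undersmoothing condition (Lin and Peng, 2013). The bound (4.2) is also informative in higher dimensions. If $\ell_np/n\to0$ and $n\sigma_n^4=o(p)$, both approximations hold for all but $o(p)$ of the coefficients.

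## 5. A trial that attains the bounds

A norm constraint creates a bias by itself. If $\Theta$ lies on a sphere about the origin, then
$$\theta_0^\top\Sigma\theta_0=0,\qquad \theta_0^\top(\hat\theta-\theta_0)=-\|\hat\theta-\theta_0\|^2/2 .$$
An estimation error of size $(p/n)^{1/2}$ therefore gives a radial bias of size $p/n$. To show that the obstruction belongs to the rank criterion, we use a linear normalization.

Let $A$ and $X_2$ be uniform on $\{-1,1\}$. Let $X_1,X_3^*,\dots,X_p^*$ and $\epsilon$ be standard normal, with all these variables independent. Set
$$X_j=I(X_2=1)X_j^*\quad(j\ge3),\qquad Y=X_1+2AX_2+\epsilon,\tag{5.1}$$
and take $\Theta=\{\theta:\gamma_1=1,\ |\beta_1|\le1/2,\ \|\theta\|\le3\}$.

The optimal rule assigns treatment $X_2$. The covariates $X_3,\dots,X_p$ form a panel of irrelevant biomarkers, measured in one stratum and coded as zero in the other. Let $c_*$ be the unit vector for which $c_*^\top\theta$ is a positive multiple of the treatment contrast $2\beta_2/(1+e^4)-\beta_0$.

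**Theorem 3.** *The trial (5.1) satisfies (C.1)–(C.4) with $L$ independent of $p$. Suppose that $3\le p\le n^{1/2}/\ell_n$ or $n^{1/2}\ell_n\le p\le n/\ell_n$. There are absolute constants $b_1,b_2>0$ such that, with $B_n=b_1p/n+b_2\sigma^2$,*
$$c_*^\top\hat R=B_n+o_P(B_n+n^{-1/2}),\qquad c_*^\top\tilde R=B_n+b_1\frac pn+o_P(B_n+n^{-1/2}).$$

To leading order, resampling reproduces the dimension bias and misses the smoothing bias. Mammen (1989) found that the bootstrap can reproduce a dimension bias in robust linear regression. A Wald interval uses only the spread of the resampled values, so it corrects neither bias.

**Theorem 4.** *In the trial (5.1), the following statements hold.*

*(i) If $n^{1/2}\ell_n\le p\le n/\ell_n$, then $n^{1/2}c_*^\top(\hat\theta-\theta_0)\to\infty$ in probability. The Wald interval for $c_*^\top\theta_0$ has coverage tending to zero, whether its standard error is computed from $\Sigma$ or from a fixed number of resamples.*

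*(ii) If in addition $\sigma=\sigma_n$ and $n\sigma_n^4=o(p)$, then $N_n(\varepsilon_0)\ge\varepsilon_0(p^2/n+n\sigma_n^4)$ for some $\varepsilon_0>0$ and all large $n$.*

*(iii) If $3\le p\le n^{1/2}/\ell_n$ and $\sigma=\sigma_n$, then $\Delta_n(c_*)\to0$ if and only if $n\sigma_n^4\to0$.*

The difficulty in Theorem 3 is that the criterion has no useful Taylor expansion when $\sigma$ is small. Moreover, the general bound on the effect of its rough part is as large as the bias to be detected. The two strata overcome this. We move the parameter in a direction that shifts only the patients without biomarkers. Their indices depend on four free parameters, so the rough part changes much less in that direction.

## 6. Concluding remarks

Under (C.1)–(C.4), rank correlation inference is valid for all contrasts when $p$ is nearly as large as $n^{1/2}$ and $\sigma=o(n^{-1/4})$. Neither exponent can be improved. The bandwidth recommended by Zhang et al. (2020) lies in this range. Tuning it among vanishing bandwidths cannot raise the exponent of $p$.

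The results are asymptotic and concern global maximizers. A logarithmic window around $p=n^{1/2}$ is not resolved, and we have not shown that the last term of (4.1) is attained. The lower bounds apply to the estimator defined by (3.1), and are not minimax bounds. Theorem 3 suggests that a resampling bias correction may reach larger $p$.

## Appendix

Below, $C$ denotes a constant depending only on $L$, and $\ell$ denotes $C$ times an absolute power of $\log n$. Both may change from line to line. The exponent of $\ell_n$ in each theorem is chosen after those in its proof. "With high probability" means with inner probability tending to one. Primes denote independent copies.

With high probability, no exponential weight exceeds $2\log n$. On that event, replacing $\xi_i$ by $\min(\xi_i,2\log n)/(1-n^{-2})$ leaves the maximizers unchanged and alters $\tilde R$ by $O_P(n^{-2})$. We may therefore treat both estimators together, assuming that $E\xi=1$, $E\xi^2\le3$ and $0\le\xi\le3\log n$. We include $\xi$ in $Z$.

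Let $P$ be the law of $Z$ and $P_n$ the empirical law. For a kernel $k$, its degenerate U-statistic is
$$\mathbb Uk=\frac1{n(n-1)}\sum_{i\ne j}\big\{k(Z_i,Z_j)-Pk(Z_i,\cdot)-Pk(\cdot,Z_j)+Ek(Z,Z')\big\}.$$
It is unchanged by symmetrizing $k$. Besides the inequalities of Hoeffding and Bernstein, we use two known results.

First, for a class of sets $\mathcal A$ of VC dimension at most $\nu$, with high probability,
$$|(P_n-P)\mathcal A|\le C\big\{(P\mathcal A\cdot\nu\log n/n)^{1/2}+\nu\log n/n\big\}\tag{A.1}$$
for all sets in the class (Boucheron et al., 2005, Section 5.1).

Second, let $k$ be bounded and symmetric, and put $|k|_j=\sup_z\|k(z,\cdot)\|_{L^j(P)}$. For $x\ge1$, with probability at least $1-Ce^{-x}$,
$$n^2|\mathbb Uk|\le C\big(n|k|_2x^{1/2}+n|k|_1x+n^{1/2}|k|_2x^{3/2}+|k|_\infty x^2\big).\tag{A.2}$$
This is the inequality of Giné et al. (2000, Section 3), with the decoupling theorem of de la Peña and Montgomery-Smith (1995). Their version is for degenerate kernels. It has the $L^2(P\times P)$ norm in the first term and the $L^2$ operator norm in the second. These are at most $|k|_2$ and, by Schur's test, $|k|_1$. Centering the kernel multiplies each $|k|_j$ by at most four.

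**Lemma 1.** *Assume (C.2), $p\le n$ and $\|\theta\|\le L$ on $\Theta$. Let $k_{\theta,\sigma}(z,z')=\omega(z,z')s_\sigma\{\theta^\top(w-w')\}$, where $\omega$ is nonrandom and $|\omega|\le9\log^2n$. With high probability, for all $\sigma\in[0,1]$ and all $\theta,\vartheta\in\Theta$ with $r=\|\theta-\vartheta\|>0$,*
$$|\mathbb Uk_{\theta,\sigma}-\mathbb Uk_{\vartheta,\sigma}|\le\ell\left\{\frac{p^{1/2}r}{n(r+\sigma)^{1/2}}+\frac{pr}n+\frac{p^2}{n^2}\right\}.\tag{A.3}$$

**Proof.** *Step 1: discretization.* Take $n^{-6}$-nets of $\Theta$ and $[0,1]$. Let $x=C_0p\log n$, with $C_0$ so large that $e^{-x}$ times the number of triples $(\theta,\vartheta,\sigma)$ of net points tends to zero.

By (C.2), $P(\|W\|>n)\le Cp^2/n^4\le Cn^{-2}$. Hence $\max_i\|W_i\|\le n$ with high probability. By (A.1), with high probability,
$$\#\{i:\theta^\top W_i\in\mathcal I\}\le C(n|\mathcal I|+x)\quad\text{for all }\theta\in\Theta\text{ and all intervals }\mathcal I.\tag{A.4}$$

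Call a patient *crowded* at $\theta$ if another index lies within $n^{-2}$ of that patient's index. Fix $\theta$ and reveal the indices in turn. Each falls within $n^{-2}$ of an earlier one with conditional probability at most $2L/n$. By the exponential Markov inequality, at most $x$ do so, except with probability $Ce^{-x}$. The remaining indices are more than $n^{-2}$ apart, so each of the former is close to at most two of them. Thus, with high probability, at most $3x$ patients are crowded at each net point. By (A.4), at most $Cx^2$ pairs then have an index gap of at most $n^{-2}$.

For $y\ne0$, both partial derivatives of $s_\sigma(y)$ are at most $1/|y|$ in absolute value. Rounding $(\theta,\sigma)$ to the nets therefore changes the kernel by at most $\ell n^{-3}$ on every other pair. The uncentered U-statistic changes by at most $\ell p^2/n^2$. Each centering term changes by at most $\ell n^{-2}$, by the density bound and the tail bound for $\|W\|$. Finally, $r/(r+\sigma)^{1/2}$ changes by $O(n^{-3})$. It suffices to prove (A.3) on the nets.

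*Step 2: small displacements.* Fix net points $\theta,\vartheta,\sigma$, and put $v=(\vartheta-\theta)/r$. Let $k$ be the symmetrization of $k_{\vartheta,\sigma}-k_{\theta,\sigma}$. For $b\ge0$, let $\chi_b(y)=P(|y+\sigma\zeta|\le b)$. Then
$$|k(z,z')|\le\ell\,\chi_{r|v^\top(w-w')|}\{\theta^\top(w-w')\},$$
and, for $b>0$,
$$\chi_b\le\min(1,b/\sigma),\qquad \sup_yE\chi_b(y-\theta^\top W)\le2Lb .$$
Call $w$ *large* if $|v^\top w|>3L(\log n)^{1/2}$. Write $k=k^{(1)}+k^{(2)}$, where $k^{(1)}$ is the restriction of $k$ to pairs with no large member. The last two displays give
$$|k^{(1)}|_\infty\le\ell,\qquad |k^{(1)}|_1\le\ell r,\qquad |k^{(1)}|_2^2\le\ell r^2/(r+\sigma).$$
Apply (A.2) and use $(nr)^{1/2}x^{3/2}\le nrx+x^2$. Except with probability $Ce^{-x}$, this bounds $|\mathbb Uk^{(1)}|$ by the right side of (A.3).

*Step 3: large displacements.* By (C.2),
$$E\big[\exp\{(v^\top W)^2/(2L^2)\}I(W\text{ large})\big]\le2n^{-4}.$$
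Except with probability $Ce^{-x}$, we therefore have $\sum_{i\text{ large}}(v^\top W_i)^2\le Cx$. This also bounds the number of large observations and the sum of their values $|v^\top W_i|$.

Charge each pair to the member with the greater value of $|v^\top W|$. Averaging (A.4) over $\zeta$ gives
$$\sum_{i\ne j}|k^{(2)}(Z_i,Z_j)|\le\ell\sum_{i\text{ large}}\big(nr|v^\top W_i|+x\big)\le\ell(nrx+x^2).$$
Also $|Pk^{(2)}(z,\cdot)|\le\ell\{r|v^\top w|I(w\text{ large})+n^{-4}\}$, so the centering terms obey the same bound. A union bound over the nets completes the proof. $\square$

**Proof of Theorem 1.** Write $\hat\theta$ for either estimator. Hoeffding's inequality for U-statistics and Step 1 of Lemma 1 give $|S_n-\Gamma_\sigma|\le\ell(p/n)^{1/2}$ with high probability, uniformly in $(\theta,\sigma)$. By (C.2), $|\Gamma_\sigma-\Gamma_0|\le C\sigma$. Condition (C.4) then gives consistency. Thus, with high probability, $\hat\theta=\theta(\hat u)$ with $\|\hat u\|=o_P(1)$.

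Up to a term free of $u$, the Hoeffding decomposition is
$$S_n\{\theta(u)\}=M(u)+\mathbb Uk_{\theta(u),\sigma},\qquad M(u)=\Gamma_\sigma(u)+(P_n-P)\,\xi\tau_\sigma(\cdot,u),\tag{A.5}$$
where $\omega=\xi\xi'I(y>y')$. Moreover, $\Gamma_\sigma-P\tau_\sigma/2$ is constant.

By the chain rule, a $j$th derivative of $\tau$ in $(\sigma,u)$ along a unit direction, $j\le3$, is at most $C(1+\sum_{i\le j}|a_i^\top w|)^j$ in absolute value. Here the $a_i$ are derivatives of $\theta(u)$, so they are nonrandom and have norm at most $L$. Hence $\Gamma$ has three bounded derivatives in $(\sigma,u)$. Since $E\zeta=0$, the derivatives of $\tau$ and $\Gamma$ in $\sigma$ vanish at $\sigma=0$. By (C.4), $\nabla\Gamma_0(0)=0$, $P\psi=0$ and $V\succeq(2/L)I$. Consequently
$$\nabla\Gamma_\sigma(u)=-Vu+O(\sigma^2+\|u\|^2),\qquad \nabla^2\Gamma_\sigma(u)=-V+O(\sigma+\|u\|).\tag{A.6}$$

Second directional derivatives of $\xi\tau$ have sub-exponential norm at most $\ell$. Apply Bernstein's inequality on a $1/4$-net of directions and an $n^{-6}$-net of values of $(\sigma,u)$. Between net points, use the third derivative bound and $\max_i\|W_i\|\le n$. With high probability,
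$$\sup_{\sigma,u}\big\|(P_n-P)\,\xi\,\nabla^2_{(\sigma,u)}\tau\big\|\le\ell(p/n)^{1/2}.\tag{A.7}$$
It follows that $-CI\preceq\nabla^2M\preceq-L^{-1}I$ on a fixed ball about zero.

As is usual for Bahadur representations, we compare the maximizer with the linear term $\bar u=V^{-1}P_n\xi\psi$. Since $E\|\psi\|^2\le Cp$, we have $\|\bar u\|^2=O_P(p/n)$. By (A.6) and (A.7), $\|\nabla M(\bar u)\|=O_P(\sigma^2+\ell p/n)$. Put $r=\|\hat u-\bar u\|$. The inequality $S_n\{\theta(\hat u)\}\ge S_n\{\theta(\bar u)\}$ and Lemma 1 give
$$\frac{r^2}{2L}\le r\|\nabla M(\bar u)\|+\ell\left\{\frac{p^{1/2}r}{n(r+\sigma)^{1/2}}+\frac{pr}n+\frac{p^2}{n^2}\right\}.$$
One of the four terms on the right is at least a quarter of the left side. If it is the second, then $r(r+\sigma)^{1/2}\le\ell p^{1/2}/n$, which gives the last term of (4.1). Otherwise $r=O_P(\sigma^2+\ell p/n)$. Finally, $\hat\theta-\theta_0=J\hat u+O(\|\hat u\|^2)$. $\square$

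**Proof of Theorem 2.** The variables $c^\top JV^{-1}\psi$ have bounded fourth moments, uniformly over unit vectors $c$. The Lindeberg theorem therefore applies to the linear term of $\hat\theta$. It also applies conditionally to the term with multipliers $\xi_i-1$, because the empirical second moment differs from $c^\top\Sigma c$ by $o(1)$ in $L^1$. Uniformly in $c$,
$$\Delta_n(c)\le o(1)+C\,E\min\big\{1,\ n^{1/2}(|c^\top\hat R|+|c^\top\tilde R|)\big\}.$$

Let $r_n=\sigma_n^2+\ell\{p/n+(p/n^2)^{1/3}\}$. By Theorem 1, we can choose $C_\varepsilon$ so that the event $\mathcal E=\{\|\hat R\|+\|\tilde R\|\le C_\varepsilon r_n\}$ has probability at least $1-\varepsilon/(4C)$. For large $n$, the inequality $\Delta_n(c)>\varepsilon$ then implies
$$nE\big[\{(c^\top\hat R)^2+(c^\top\tilde R)^2\}I(\mathcal E)\big]\ge\varepsilon^2/(8C^2).$$
Summing over orthonormal vectors and using Bessel's inequality gives $N_n(\varepsilon)=O(nr_n^2)$.

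Put $y=p^2/n$. Then $nr_n^2\le Cn\sigma_n^4+\ell(y+y^{1/3})$, and $\ell y^{1/3}\le\ell^3y\log^2n+1/\log n$. The term $1/\log n$ can be dropped because $N_n(\varepsilon)$ is an integer. $\square$

From now on we work in the trial (5.1) and identify $u$ with $\theta-\theta_0$. Let $a$ be the direction with entry $1/2$ at $\beta_2$, entry $-1/2$ at $\beta_0$, and zeros elsewhere. Put $G=AX_2$. Then
$$D=a^\top W=G\,I(X_2=-1).$$
The next lemma removes the terms $pr/n$ and $p^2/n^2$ from (A.3) in this direction.

**Lemma 2.** *Let $p\le n$, $t=(p/n^2)^{1/3}$ and $\omega=\xi\xi'I(y>y')$. With high probability, for all $\sigma\in[0,1]$ and all $\theta\in\Theta$ within $1/4$ of $\theta_0$,*
$$|\mathbb Uk_{\theta\pm ta,\sigma}-\mathbb Uk_{\theta,\sigma}|\le\ell t^2 .$$

**Proof.** Note that $t\ge1/n$ and $(pt)^{1/2}/n=t^2$. Split the kernel increment according to the values of $(x_2,x_2')$. It vanishes for $(1,1)$. For $(-1,-1)$, it involves only the regressors $X_1,X_2,A,AX_1,AX_2$. Lemma 1 with $p=2$ bounds this part by $\ell t^{1/2}/n\le\ell t^2$.

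Let $k$ be the part for $(1,-1)$. The part for $(-1,1)$ is treated in the same way. Put $\phi(z)=(P_n-P)k(z,\cdot)$. We have $k(z,z)=0$, and both conditional means of $k$ are $O(\ell t)$. Adding the diagonal terms gives
$$\mathbb Uk=\frac n{n-1}(P_n-P)\phi+O(\ell t/n).$$

Write $s_\sigma$ as an average over $\zeta$, and write $\xi'=\int_0^{3\log n}I(\xi'>b)\,db$. This expresses $k(z,\cdot)$ as a signed mixture, of total mass at most $\ell$, of indicators of the sets
$$\{X_2'=-1,\ A'=\pm1,\ Y'<y,\ \xi'>b,\ X_1'\in\mathcal I\},$$
where $\mathcal I$ is an interval of length at most $2t$. These sets have probability at most $Ct$ and form a class of bounded VC dimension. By (A.1), with high probability, $\sup_{z,\theta,\sigma}|\phi(z)|\le\ell(t/n)^{1/2}$.

Now condition on all the $X_{i2}$ and on the observations with $X_{i2}=-1$. This fixes $\phi$, which vanishes outside the stratum $X_2=1$. The observations in that stratum remain independent, with law $P(\cdot\mid X_2=1)$. With high probability, their proportion is within $\ell n^{-1/2}$ of $1/2$. Hoeffding's inequality and a union bound over $n^{-6}$-nets give
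$$|(P_n-P)\phi|\le\ell(t/n)^{1/2}(p/n)^{1/2}=\ell t^2$$
at all net points.

To pass from the nets to all $(\theta,\sigma)$, repeat Step 1 of Lemma 1, including the translates of the net by $\pm ta$. At most $\ell p$ patients are crowded at each of these points. By (A.1), each has at most $C\log n$ patients from the stratum $X_2=-1$ within $n^{-2}$. Only $\ell p$ mixed pairs are therefore close. Rounding changes $\mathbb Uk$ by at most $\ell p/n^2\le\ell t^2$. $\square$

**Proof of Theorem 3.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\mu=2$ and $\varphi_\pm(x)=\varphi(x\mp\mu)$. The true index $T=X_1+\mu G$ has density $q=(\varphi_++\varphi_-)/2$, and $X_2$ is independent of $(G,T)$. Define
$$\rho(y,x)=2\Phi(y-x)-1,\qquad \eta(x)=2\Phi(x/\sqrt2)-1 .$$
Thus $\rho(y,x)=E\{\operatorname{sgn}(y-Y)\mid T=x\}$ and $\eta(x)=\pi^{-1/2}x+O(|x|^3)$.

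*Step 1: the conditions.* Conditions (C.1) and (C.2) follow directly, since the coefficient $1+A\beta_1$ of $X_1$ is at least $1/2$. Let $W^\circ$ be $W$ with $X_1$ replaced by zero. Then
$$F(y;x,u)=E\,\Lambda_{y,G}\Big(\frac{x-\theta^\top W^\circ}{1+A\beta_1}\Big),\qquad \Lambda_{y,G}(s)=\int_{-\infty}^s\rho(y,z+\mu G)\varphi(z)\,dz .$$
Every derivative of $\Lambda_{y,G}$ decays faster than any power, uniformly in $y$. Since $W^\circ$ is sub-Gaussian, the derivatives of $F$ of each order are bounded uniformly in $p$. This gives (C.3), and we shall also use the fourth derivatives.

Conditioning on the regressors gives
$$\Gamma_\sigma(\theta)=\tfrac14+\tfrac12E\big[\eta(T-T')\,s_\sigma\{\theta^\top(W-W')\}\big].\tag{A.8}$$
Hence $\Gamma_0(\theta_0)-\Gamma_0(\theta)$ is half the expectation of $|\eta(T-T')|$ on the event that $\theta$ reverses the order of the pair. This event grows along each ray from $\theta_0$. For $\theta=\theta_0+sv$, it is the event that $T-T'$ lies between $0$ and $-sv^\top(W-W')$. Integrating first over $X_1$ and letting $s\to0$ gives Sherman's (1993) formula for this model,
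$$v^\top Vv=\pi^{-1/2}\int q^2(x)\operatorname{Var}(v^\top W\mid T=x)\,dx.\tag{A.9}$$

The biomarker coordinates form a separate diagonal block of $V$, with a fixed positive diagonal entry. Given $T=x$, the other four regressors $X_2,A,AX_1,AX_2$ equal $X_2,\ GX_2,\ X_2(Gx-2),\ G$. No nonzero combination of them is conditionally constant for almost every $x$. Thus the smallest eigenvalue of $V$ is bounded below uniformly in $p$. The third derivative bound gives quadratic decrease of $\Gamma_0$ on a fixed ball about $\theta_0$. Monotonicity along rays extends this to the bounded convex set $\Theta$, which proves (C.4).

Let $\bar G(x)=E(G\mid T=x)$, an odd function. The conditional covariances of $D$ with the same four regressors are
$$-\bar G/2,\qquad -1/2,\qquad -(x-2\bar G)/2,\qquad (1-\bar G^2)/2 .$$
The first and third integrate to zero against $q^2$. Also $q^2(1-\bar G^2)=\varphi_+\varphi_-$ and $\int\varphi_+\varphi_-/\int q^2=2/(1+e^4)$. Therefore $c_*=Va/\|Va\|$.

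*Step 2: an approximate estimating equation.* With high probability, $\hat\theta\pm ta\in\Theta$. By maximality, (A.5) and Lemma 2,
$$0\ge\pm t\,a^\top\nabla M(\hat u)-\ell t^2 .$$
Put $\delta_n=p/n+\sigma^2$. In the first range of $p$ we have $\ell t=o(n^{-1/2})$, and in the second $\ell t=o(p/n)$. Hence
$$a^\top\nabla M(\hat u)=o_P(\delta_n+n^{-1/2}).\tag{A.10}$$

*Step 3: expansion.* The proof of Theorem 1 gives $\|\hat u-\bar u\|=o_P(\delta_n^{1/2})$ and $\|\hat u\|^2=O_P(\delta_n)$. Expand in $(\sigma,u)$ about $(0,0)$. Terms linear in $\sigma$ vanish because $E\zeta=0$. For a constant $\kappa_2$ computed below,
$$a^\top\nabla\Gamma_\sigma(\hat u)=-a^\top V\hat u+\tfrac12\nabla^3\Gamma_0[a,\bar u,\bar u]+\kappa_2\sigma^2+o_P(\delta_n).$$
Here and below, derivatives without an argument are taken at $u=0$.

Since $|a^\top W|\le1$, the proof of (A.7) also applies with $a^\top\nabla\tau$ in place of $\tau$. The vector $d_n=(P_n-P)\xi\nabla^2\tau_0\,a$ has $E\|d_n\|^2\le Cp/n$. Therefore
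$$(P_n-P)\,\xi\,a^\top\nabla\tau_\sigma(\cdot,\hat u)=a^\top V\bar u+d_n^\top\bar u+o_P(\delta_n).$$
Combining these expansions with (A.10) yields
$$a^\top V(\hat u-\bar u)=Q+\kappa_2\sigma^2+o_P(\delta_n+n^{-1/2}),\qquad Q=d_n^\top\bar u+\tfrac12\nabla^3\Gamma_0[a,\bar u,\bar u].\tag{A.11}$$

We can write $Q=n^{-2}\sum_{i,j}f_1(Z_i)^\top f_2(Z_j)$, where $f_1$ and $f_2$ are centered and have bounded fourth moments in every unit direction. The diagonal part has variance $O(p^2/n^3)$ and the off-diagonal part has variance $O(p/n^2)$. Thus $Q=EQ+o_P(n^{-1/2})$, where
$$EQ=\frac{E\xi^2}n\,E\Big\{\nabla^2\tau_0[a,V^{-1}\psi]+\tfrac12\nabla^3\Gamma_0[a,V^{-1}\psi,V^{-1}\psi]\Big\}.\tag{A.12}$$

*Step 4: the constants.* The right side of (A.12) is invariant under linear changes of coordinates. For $j\ge3$, use the coefficients of $X_jI(A=1)$ and $X_jI(A=-1)$. Index these $2(p-2)$ coordinates by $k$, with regressors $W_k$ and coordinate vectors $e_k$. Changing the sign of one $W_k$ preserves the law of the data. Hence $V$ and $H$ have no off-diagonal entries in these rows. The other four coordinates contribute $O(1/n)$ to (A.12).

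Put $I_j=\int q^j$ and $\dot I_j=dI_j/d\mu$. Define
$$m(x)=q(x)E(D\mid T=x)=\{\varphi_+(x)-\varphi_-(x)\}/4 .$$
Its derivative $m_x$ equals $-\partial_\mu q/2$. Therefore
$$\int qm_x=-\dot I_2/4,\qquad \int q^2m_x=-\dot I_3/6 .$$
For every bounded even function $f$, we also have $E\{W_k^2f(T)\}=\tfrac14\int qf$.

At $u=0$, $\partial_xF=\rho q$ and $a^\top\nabla F=-\rho m$. By symmetry, $\partial F/\partial u_k=0$ whenever $u_k=0$. Since $W_kD=0$, it follows that
$$\psi_k=W_k\rho(Y,T)q(T),\qquad \nabla^2\tau_0[a,e_k]=-W_k\,\partial_x\{\rho(Y,x)m(x)\}\big|_{x=T}.$$
At $(Y,T)$, conditionally on $W$, the mean of $\rho^2$ is $1/3$ and the mean of $\rho\,\partial_x\rho$ is zero. Together with (A.9), this gives
$$V_{kk}=\frac{I_2}{4\sqrt\pi},\qquad H_{kk}=\frac{I_3}{12},\qquad E\{\psi_k\nabla^2\tau_0[a,e_k]\}=\frac{\dot I_3}{72}.$$

Next, differentiate (A.8) in the direction $a$ at $u=se_k$, and use the symmetry between the two patients. The index of a patient with $D'\ne0$ is still $T'$. Integrating over that patient gives
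$$a^\top\nabla\Gamma_\sigma(se_k)=E\{\eta(sW_k+\sigma\zeta)\,m(T+sW_k+\sigma\zeta)\},$$
first for $\sigma>0$ and then for $\sigma=0$ by continuity. Expanding to second order and using $E\zeta^2=\pi^2/3$, we obtain
$$\nabla^3\Gamma_0[a,e_k,e_k]=-\frac{\dot I_2}{8\sqrt\pi},\qquad \kappa_2=-\frac{\pi^{3/2}\dot I_2}{12}.$$
Substitution in (A.12) gives
$$EQ=\frac{2\kappa_1p\,E\xi^2+O(1)}n,\qquad \kappa_1=\frac{\sqrt\pi\,I_3}{18I_2}\left(\frac{\dot I_3}{I_3}-\frac{3\dot I_2}{2I_2}\right).$$

The Gaussian integrals are
$$I_2=\frac{1+e^{-\mu^2}}{4\sqrt\pi},\qquad I_3=\frac{1+3e^{-4\mu^2/3}}{8\pi\sqrt3}.$$
Thus $\dot I_2<0$ and $\kappa_2>0$. With $y=e^{-\mu^2/3}$,
$$\frac{\dot I_3}{I_3}-\frac{3\dot I_2}{2I_2}=\frac{\mu y^3(3-8y+y^4)}{(1+y^3)(1+3y^4)}.$$
At $\mu=2$ we have $y=e^{-4/3}<3/8$, so $\kappa_1>0$.

Divide (A.11) by $\|Va\|$, and set $b_1=2\kappa_1/\|Va\|$ and $b_2=\kappa_2/\|Va\|$. The two assertions follow because $E\xi^2=1$ for $\hat\theta$ and $E\xi^2\to2$ for $\tilde\theta$. $\square$

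**Proof of Theorem 4.** (i) Here $n^{1/2}B_n\ge b_1p/n^{1/2}\to\infty$, while the linear terms in the direction $c_*$ are $O_P(n^{-1/2})$. By Theorem 3, $c_*^\top(\hat\theta-\theta_0)=B_n\{1+o_P(1)\}$. Any two resampled values of the contrast differ by $o_P(B_n)$. Either standard error is therefore $o_P(B_n)$, and the coverage tends to zero.

(ii) Let $k=\lfloor nB_n^2\rfloor$, so that $k\to\infty$ and $k=o(p)$. By Theorem 1, there are events $\mathcal E_n$ with probability tending to one, and numbers $\alpha_n\to0$, such that $\|\hat R\|^2\le\alpha_np/n$ on $\mathcal E_n$.

From an orthonormal basis of $c_*^\perp$, choose the $k-1$ vectors $v$ with the smallest values of $E\{(v^\top\hat R)^2I(\mathcal E_n)\}$. Let $\Pi$ be the projection onto their span. Then
$$nE\{\|\Pi\hat R\|^2I(\mathcal E_n)\}\le\alpha_nk .$$
The span of these vectors and $c_*$ has an orthonormal basis $c_1,\dots,c_k$ with $c_j^\top c_*=k^{-1/2}$ for every $j$. At least half of its members satisfy $nE\{(c_j^\top\Pi\hat R)^2I(\mathcal E_n)\}\le2\alpha_n$. Uniformly over these members, Theorem 3 gives
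$$n^{1/2}c_j^\top\hat R=(n/k)^{1/2}c_*^\top\hat R+o_P(1)=1+o_P(1).$$
The law of $n^{1/2}c_j^\top(\hat\theta-\theta_0)$ is thus within $o(1)$ of $N(1,c_j^\top\Sigma c_j)$. Since $\|\Sigma\|\le C$, the distances $\Delta_n(c_j)$ are bounded away from zero. Finally, $k\asymp p^2/n+n\sigma_n^4$.

(iii) Sufficiency follows from Theorem 2. If $n\sigma_n^4$ does not tend to zero, then $n^{1/2}B_n$ has a subsequential limit in $(0,\infty]$. By Theorem 3, along that subsequence $n^{1/2}c_*^\top(\hat\theta-\theta_0)$ either has a nonzero asymptotic shift or diverges. Hence $\Delta_n(c_*)$ does not tend to zero. $\square$
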